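# Past Breaks Teach a Conformal Restart How Much History to Keep

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction turns past forecast errors into an interval meant to cover the next outcome at a fixed rate. When a break is announced, the forecaster must decide how far to trust the older errors. Dropping them all is minimax for one break and can be wasteful on a calendar of many. We show that the decision can be learned from the earlier breaks, with no model for the errors. Our threshold is the median of the $m$ errors since the latest break and $m+1$ anchors fitted to $K$ finished periods. Suppose each period draws a continuous error law from one unknown distribution, errors are independent given the laws, and finished periods hold at least $2m$ errors. Then our mean squared coverage error exceeds that of the best weighted conformal quantile, tuned with full knowledge of that distribution, by at most order $m^{-1}(K^{-2/3}+m^{-1/4}K^{-1/2})$. A restart can exceed it by order $m^{-1}$. No way of choosing weights from the finished periods improves either term. The bound needs no density, moment or margin condition. It also holds for arbitrary fixed groups, which gives a distribution-free Stein phenomenon for Mondrian conformal prediction.

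## 1 Introduction

A forecaster who publishes prediction intervals often works against a calendar. A central bank meets on fixed days, and a market operator changes its rules on dates set in advance. Some of these dates change the law of the forecast errors a great deal, and many change it little. After each one the forecaster holds a few errors that are surely relevant and a long history that may be.

Li (2026) studies the restarted quantile, which discards the history at every announced date. Its coverage after $m$ independent errors is within order $m^{-1/2}$ of target, and this order is minimax. Yet on that paper's calendar of 38 policy decisions it trails five baselines that ignore the dates, and a rule of thumb for when to restart often fails. The minimax theorem cannot guide the choice, because it treats each break as though it were the first.

Between restarting and keeping everything lies the whole family of weighted conformal quantiles (Barber et al., 2023). The right weights depend on how large the breaks tend to be, in which direction they go and what shapes the laws have. We ask whether past breaks reveal the best member of this family when nothing is assumed about those features, and how many breaks that takes.

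We answer both questions. Every weighted quantile is matched or beaten by an *anchored median*, the median of the new errors and a list of fixed numbers. Its risk splits into one term per anchor, and the finished periods estimate each term without bias. The terms are also ordered by a monotone likelihood ratio. This ordering supplies, for every distribution, the curvature that fast learning rates usually have to assume.

1. **One benchmark for all weightings.** In Section 2 we define regret against every weighted quantile and give an algorithm with no tuning parameter.
2. **The minimax regret.** In Section 3 we bound its regret and prove that no choice of weights has a better order. The rate changes form at $K\asymp m^{3/2}$.
3. **A Stein phenomenon without a model.** We prove there that the bound holds for any fixed laws. With many large groups the method never loses more than a vanishing fraction against calibrating each group alone, and it can remove all but a vanishing fraction of that error.
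4. **The exact value of history.** In Section 4 we show that for small log-concave breaks the method attains the Gaussian Bayes risk, the best constant that any method can guarantee.

## 2 Problem setup

The announced dates divide the stream into cells. A frozen forecaster gives each outcome a real score, such as its absolute error, and a method covers the outcomes whose score is at most a threshold $\hat q\in[-\infty,\infty]$. The target coverage is $\theta=1-\alpha\in(0,1)$, and $\sigma^2=\theta(1-\theta)$. The constants $C,c>0$, and those in $O$, $\Theta$ and $\asymp$, depend only on $\alpha$.

Informally, each break draws a new law for the scores, and the way it draws is unknown and unrestricted.

**Definition 1 (Calendar).** Let $G$ be any distribution on continuous distribution functions, and draw $F_1,\dots,F_K,F$ independently from $G$. Given these laws all scores are independent. Finished cell $k$ holds $n$ scores from $F_k$. The current cell holds $s_1,\dots,s_m$ from $F$, where $1\le m\le n-2$. The squared reliability gap of a threshold is
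$$R(\hat q)=\mathbb E\,(F(\hat q)-\theta)^2 .$$

Li's reliability gap $\mathbb E|F(\hat q)-\theta|$ is at most $\sqrt{R(\hat q)}$. A restart at the $\lceil m\theta\rceil$th smallest current score has $R=\sigma^2/m+O(m^{-2})$ for every $G$, by the beta law of order statistics. Finished cells with more than $n$ scores can be cut to $n$.

Intuitively, the benchmark may combine the current scores with any outside evidence, weighted in any way.

**Definition 2 (Pooled quantiles and regret).** For weights $w_1,\dots,w_m\ge0$ and a nondecreasing right-continuous $H:\mathbb R\to\mathbb R$, the pooled quantile is
$$q_{w,H}=\inf\Big\{x\in\mathbb R:\ \sum_{i=1}^m w_i\mathbf 1\{s_i\le x\}+H(x)\ge0\Big\}.\tag{1}$$
Let $R^*(G)=\inf_{w,H}R(q_{w,H})$. The regret of $\hat q$ is $R(\hat q)-R^*(G)$. A *pooling method* chooses $(w,H)$ from the finished cells in any way, possibly at random.

A constant $H$ gives the restart, and $w=0$ gives every frozen threshold. Taking $H$ to be a weighted count of older scores, less a constant, gives full pooling, sliding windows and exponential forgetting at any nominal level. Taking $H+m\theta$ to be the right derivative of a convex function gives every convexly penalized sample quantile. The current cell is independent of the finished ones, so no pooling method has negative regret.

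### 2.1 The anchored median

For anchors $r_0\ge\dots\ge r_m$ in $[-\infty,\infty]$, let $q_r$ be the median of the $2m+1$ numbers $s_1,\dots,s_m,r_0,\dots,r_m$. This is (1) with $w_i=1$ and $H(x)=\#\{j:r_j\le x\}-m-1$. With $N(x)=\#\{i:s_i\le x\}$, we have $x<q_r$ exactly when $x<r_{N(x)}$. So $r_j$ says how far to cover when $j$ current scores lie below the candidate.

> **Algorithm 1. The learned anchored median.**
>
> 1. Set $\ell=n-m$, $K_m=K(\ell/n)^{3/2}$ and $\mathcal J=\{0\le j\le m:(j-m\theta)^2<m\log K_m\}$.
> 2. For each finished score $s$, let $i(s)$ count the smaller scores in its own cell. For $j\in\mathcal J$, sum over the finished scores to form
> $$\widehat\Psi_j(x)=\frac1{nK}\sum_{s\le x}g_j(i(s)),\qquad g_j(i)=2\Big(\frac{i-j}{\ell-1}-\theta\Big)\frac{\binom mj\binom{\ell-1}{i-j}}{\binom{n-1}{i}}.\tag{2}$$
> 3. Among nonincreasing sequences whose values are finished scores or $-\infty$, choose $(\hat r_j)_{j\in\mathcal J}$ to minimize $\sum_{j\in\mathcal J}\widehat\Psi_j(\hat r_j)$, breaking ties by a fixed rule.
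> 4. For $j\notin\mathcal J$, set $\hat r_j=+\infty$ if $j<m\theta$ and $\hat r_j=-\infty$ otherwise.
> 5. Output $\hat q=q_{\hat r}$.

After sorting, step 3 is a dynamic program with $O(nK|\mathcal J|)$ steps. If $K_m\le1$ the algorithm restarts.

## 3 The rate of learning to pool

This section determines how much a forecaster loses by not knowing $G$.

Intuitively, covering a point helps when the law has less than $\theta$ of its mass below that point and hurts otherwise. Each anchor weighs these two cases for one value of the count $N$. Write $b_j(v)=\binom mj v^j(1-v)^{m-j}$.

**Proposition 1 (The best pooled quantile).** For all anchors,
$$R(q_r)=\theta^2+\sum_{j=0}^m\Psi_j(r_j),\qquad \Psi_j(x)=\mathbb E\int_0^{F(x)}2(v-\theta)\,b_j(v)\,dv .\tag{3}$$
The smallest minimizers $r_j^*$ of the $\Psi_j$ on $[-\infty,\infty]$ are nonincreasing in $j$, and $R(q_{r^*})=R^*(G)$.

Intuitively, a given point can be a close call for only a few values of the count, so most of the decisions the anchors make are easy to learn.

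**Theorem 1 (Regret of the learned anchored median).** For every $G$, every $K\ge1$ and every $1\le m\le n-2$, Algorithm 1 satisfies
$$R(\hat q)-R^*(G)\le\frac Cm\Big(K_m^{-2/3}+m^{-1/4}K_m^{-1/2}\Big).\tag{4}$$

The factor $1/m$ is the order of the restart's entire error. For $m\le n/2$, the number of breaks needed to bring the regret below a given fraction of that error is therefore bounded uniformly in $m$ and $G$. Summed over $m=1,\dots,n-2$, the regret is $O(K^{-2/3}\log n+K^{-1/2})$, while the restart's errors sum to $\sigma^2\log n+O(1)$.

Intuitively, choosing weights is at least as hard as estimating a monotone regression function from $K$ points, at about $\sqrt m$ levels.

**Theorem 2 (Lower bound for every pooling method).** For all $K,m,n$ and every pooling method, even one told $F_1,\dots,F_K$, some $G$ makes the regret at least
$$\frac cm\Big(K^{-2/3}+m^{-1/4}K^{-1/2}\Big).$$

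Since $K_m\asymp K$ for $m\le n/2$, the two theorems meet.

**Corollary 1 (Minimax regret).** For $m\le n/2$ the minimax regret of pooling methods is $\Theta(m^{-1}K^{-2/3})$ when $K\le m^{3/2}$ and $\Theta(m^{-5/4}K^{-1/2})$ when $K\ge m^{3/2}$. Algorithm 1 attains both.

Intuitively, when all cells are available at once, as the classes of a classifier are, a random split can stand in for the random draw of the laws.

**Theorem 3 (Arbitrary fixed laws).** Let $K$ cells hold $n$ independent scores each, from arbitrary continuous laws $F_1,\dots,F_K$, and let $G_K$ be the empirical distribution of these laws. Assign the cells to two folds by fair coins. Fit anchors on each fold by Algorithm 1, keeping the total $K$ in step 1. Let $\hat q_k$ be the median of $m$ scores of cell $k$ and the other fold's anchors. Then
$$\frac1K\sum_{k=1}^K\mathbb E\,(F_k(\hat q_k)-\theta)^2\le R^*(G_K)+\frac Cm\Big(K_m^{-2/3}+m^{-1/4}K_m^{-1/2}\Big).$$
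In particular, let $n\ge4$, $n-m=\max\{2,\lfloor nK^{-1/3}/2\rfloor\}$ and $\gamma=K^{-1/3}+n^{-1}$. The left side is then at most $(1+C\gamma)\sigma^2/n$ for all laws, and at most $C\gamma/n$ when the laws share a $\theta$-quantile.

Mondrian conformal prediction, which calibrates each cell on its own $n$ scores, pays $\sigma^2/n+O(n^{-2})$ whatever the laws.

Intuitively, a benchmark that can memorize laws is too strong, and so is an adversary who orders them in time.

**Proposition 2 (Two limits).** Fix $K,m,n$ and any method, pooling or not.

(a) For some $G$ the method has $R\ge c/m$, while a rule told $G$ has $R=0$.

(b) If the method meets $K$ cells in order, there are fixed laws with a common $\theta$-quantile on which its squared gap after $m$ scores averages at least $c/m$ over the cells.

So Theorem 1 needs some restriction on the benchmark, and Theorem 3 has no online version for arbitrary orders.

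## 4 How much history is worth

The method pays little for announcements that change nothing, and it stays safe after a break unlike any before.

Intuitively, a benchmark with small error leaves few close calls, and the infinite anchors of step 4 keep the threshold near the restart's in rank.

**Proposition 3 (Small breaks and unprecedented ones).**

(a) If $K_m\ge1$ and $\Lambda=\log^{3/2}(eK_m)/(mK_m)$, the regret of Algorithm 1 is at most $C\big(\sqrt{(R^*(G)+n^{-2})\Lambda}+\Lambda\big)$.

(b) For every history, every continuous $F$ and every realization of the current scores,
$$|F(\hat q)-\theta|\le\sup_x|N(x)/m-F(x)|+\sqrt{\log K/m}.$$

If no break moves the quantile, then $R^*(G)=0$. For $m\le n/2$ and $K\le n$, the squared gap is then $O(1/(mK))$ up to the logarithm.

Intuitively, the choice is hardest for breaks as large as the restart's own sampling error, and there the problem becomes that of estimating a normal mean.

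**Theorem 4 (Exact gap for small breaks).** Let $F_0$ be a continuous law with $F_0(0)=\theta$ and $F_0'(0)=f>0$. Let $\mu$ have a log-concave density, and let $G_m$ be the distribution of $F_0(\cdot-\mu\sigma/(f\sqrt m))$. Put $W=\mu+Z$ with $Z$ an independent standard normal. If $m\to\infty$ and $K_m\to\infty$, Algorithm 1 has
$$\limsup\ \frac m{\sigma^2}R(\hat q)\le \mathbb E\,(\mu-\mathbb E[\mu\mid W])^2 .$$
For one such $F_0$, every method, pooling or not and even told $G_m$, has $\liminf mR/\sigma^2$ at least this value.

For normal break sizes of variance $\omega^2$, the method thus pays at most the James–Stein fraction $\omega^2/(1+\omega^2)$ of the restart's error, without knowing $F_0$, $f$ or $\omega$.

## 5 Related work

**Methods that restart or reweight.** Li (2026) is our starting point. That paper's closing question, whether one method can attain the best rates for both the next interval and the long-run miss rate, was answered for guarantees on every sequence by Gui, Barber and Ma (2026). Barber et al. (2023) bound the coverage lost by weights fixed in advance. Han, Huang and Wang (2024) select a window under unknown drift, and Liang, Ren and Chen (2026) restart at detected changes, with rates optimal up to logarithms. We compete with all weightings, with leading constant one and the optimal remainder.

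**Methods that share across groups.** Mondrian prediction shares nothing (Vovk et al., 2003), and Ding et al. (2023) merge classes whose scores look alike. Dunn, Wasserman and Ramdas (2023), Bersson and Hoff (2024) and the preprint arXiv:2612.41729 use other groups to improve the score and then calibrate within the group. Shahid (2026) shrinks each site's risk curve toward the pooled one by a heuristic rule. We know of no earlier oracle inequality or minimax regret for the coverage error of such sharing.

**Empirical Bayes.** Our two formulations are those of Robbins (1951, 1956), and the gain in Theorem 3 parallels that of James and Stein (1961). Sharp regret bounds have mostly used a known likelihood (Jiang and Zhang, 2009). The closest method is that of Jana et al. (2023), who minimize an unbiased risk estimate over monotone rules in the Poisson model. Johns (1957) and Ignatiadis et al. (2023) replace the likelihood by held-out replicates when estimating means, and Korwar and Hollander (1976) learn a Dirichlet prior. We assume neither a likelihood nor a family of priors.

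**Ideas we borrow.** Anchored medians are the generalized medians of Moulin (1980). Their ordering follows Karlin and Rubin (1956), and step 4 is limited translation (Efron and Morris, 1971). The criterion (2) is a debiased, squared form of Li's holdout reference, built from two observations per law as in Casalaina-Martin et al. (2017). The analysis uses a margin inequality in the sense of Mammen and Tsybakov (1999) and an offset process in the sense of Liang, Rakhlin and Sridharan (2015). The link between convex penalties and log-concavity appears in Celentano and Montanari (2022). Here the margin inequality is proved for every $G$.

## 6 Limitations and broader impacts

We match the best pooled quantile in the squared gap. This bounds Li's absolute gap, but we do not claim to match the best rule for that gap. Theorem 2 covers pooling methods only, and it meets Theorem 1 only when $n-m$ is of order $n$. Recursions such as adaptive conformal inference lie outside the benchmark. Apart from Proposition 3(b), the results need independent scores within cells. We have not optimized constants or run experiments.

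**Broader impacts.** The gains are averages over cells. An unusual cell can do worse than under a restart, within the limit of Proposition 3(b), and it loses the exact marginal guarantee of a Mondrian predictor. This matters most when the cells are groups of people.

## 7 Conclusion

A calendar of past breaks tells a forecaster how much history to keep. The learned anchored median does as well as the best weighted quantile for that calendar, up to the smallest regret any choice of weights allows, and the guarantee holds whatever the shapes of the laws. Whether the same rate holds when the current cell is as long as the finished ones remains open.

## A Full proofs

Let $S$ be a fresh score from $F$. Then $V=F(S)$ is uniform given $F$, and $S$ has no atoms. Put $D=|V-\theta|$. We have $\Psi_j(x)=\mathbb E[2(V-\theta)b_j(V)\mathbf 1\{S\le x\}]$, and we write $\Psi_j(I)$ for the same expectation over $\{S\in I\}$. Set
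$$z_j=\frac{j-m\theta}{\sqrt m},\quad t_j=1+|z_j|,\quad \tau^2=\frac1m+\frac1\ell,\quad c_0=\frac{\min(\alpha,\theta)}2,\quad \rho_j=\frac{c_0}{t_j\sqrt m}.$$
Note that $\tau^3/K=m^{-3/2}/K_m$.

Let $L_j(v)=b_j(v)/b_j(\theta)$ and $\kappa(v)=v(1-\theta)/(\theta(1-v))$, and let $\mathrm{kl}$ be the Bernoulli divergence. Then $L_{j+1}=\kappa L_j$ and $|\log\kappa(v)|\ge4|v-\theta|$, and
$$\log L_j(v)=(j-m\theta)\log\kappa(v)-m\,\mathrm{kl}(\theta,v).$$
Both terms are bounded when $|v-\theta|\le\rho_j$, so
$$c\le L_j(v)\le C\qquad\text{for }|v-\theta|\le\rho_j.\tag{5}$$

Let $O_j$ be $(0,\theta]$ if $j\ge m\theta$ and $[\theta,1)$ otherwise. On $O_j$ the first term is nonpositive, so Pinsker's inequality gives $L_j(v)\le e^{-2m(v-\theta)^2}$. It also gives $b_j(\theta)\le b_j(j/m)e^{-2z_j^2}$. Moreover $b_j(j/m)\le Ct_j/\sqrt m$, by Stirling's formula if $|j/m-\theta|\le c_0$ and trivially otherwise. Hence
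$$b_j(v)\le Cm^{-1/2}\,e^{-z_j^2-2m(v-\theta)^2}\qquad\text{for }v\in O_j.\tag{6}$$

### A.1 Proof of Proposition 1

For any threshold $q$,
$$(F(q)-\theta)^2=\theta^2+\mathbb E\big[2(V-\theta)\mathbf 1\{S<q\}\mid F,q\big].$$
For $A\subseteq\{1,\dots,m\}$, let $r_A=\inf\{x:\sum_{i\in A}w_i+H(x)\ge0\}$. On the event $\{i:s_i\le S\}=A$, monotonicity and right continuity show that $S<q_{w,H}$ exactly when $S<r_A$. Given $(F,S)$, this event has probability $b_j(V)/\binom mj$, where $j=|A|$. Therefore
$$R(q_{w,H})=\theta^2+\sum_{j=0}^m\binom mj^{-1}\sum_{|A|=j}\Psi_j(r_A).\tag{7}$$
The anchored median has $r_A=r_{|A|}$, which gives (3).

Each $\Psi_j$ is continuous on $[-\infty,\infty]$, so $r_j^*$ exists. Because $(v-\theta)(\kappa(v)-1)\ge0$, the ratio $\Psi_j(I)/b_j(\theta)$ is nondecreasing in $j$ for every interval $I$. Suppose $r^*_{j+1}>r^*_j$, and take $I=(r_j^*,r_{j+1}^*]$. Then $\Psi_j(I)\ge0$, so $\Psi_{j+1}(I)\ge0$. This makes $r_j^*$ a smaller minimizer of $\Psi_{j+1}$, a contradiction. So $r^*$ is nonincreasing, and it minimizes every term of (7). $\square$

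### A.2 Proof of Theorem 1

Let $I_j(x)=(x\wedge r_j^*,\,x\vee r_j^*]$. Define the excess and the distance
$$\mathcal E_j(x)=\Psi_j(x)-\Psi_j(r_j^*)\ge0,\qquad d_j(x)=\mathbb E\big[D\,b_j(V)\mathbf 1\{S\in I_j(x)\}\big].$$
The regret is $\mathbb E\sum_j\mathcal E_j(\hat r_j)$. Lemma 1 bounds distance by excess, and Lemmas 2 and 3 bound sampling error by distance.

**Lemma 1 (Margin).** Let $\epsilon>0$ and $\eta_j=\min\{1/8,\epsilon t_j^4\}$. For all points $x_0,\dots,x_m$,
$$\sum_j\eta_jd_j(x_j)\le\frac12\sum_j\mathcal E_j(x_j)+C\Big(\frac{\epsilon^2}m+\frac\epsilon{m^{3/2}}\Big).$$

*Proof.* For real $s$, let $J(s)=\#\{i:r_i^*\ge s\}$. Put $h_j(s)=j-J(s)$ if $j\ge J(s)$, and $h_j(s)=J(s)-1-j$ otherwise. For fixed $s$, each value $h\ge0$ is taken by at most two indices $j$.

Suppose $x>r_j^*$, and let $I^h$ be the part of $I_j(x)$ on which $h_j=h$. If it is nonempty, it is an interval with left endpoint $r^*_{j-h}$, so $\Psi_{j-h}(I^h)\ge0$. Subtracting $b_j(\theta)/b_{j-h}(\theta)$ times this quantity gives
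$$\Psi_j(I^h)\ge\mathbb E\big[2(V-\theta)(1-\kappa(V)^{-h})\,b_j(V)\mathbf 1\{S\in I^h\}\big].$$
If $x<r_j^*$, a nonempty $I^h$ has right endpoint $r^*_{j+h}$, so $\Psi_{j+h}(I^h)\le0$. In the same way,
$$-\Psi_j(I^h)\ge\mathbb E\big[2(V-\theta)(\kappa(V)^{h}-1)\,b_j(V)\mathbf 1\{S\in I^h\}\big].$$
In both cases the factor before $b_j(V)$ is at least $2D(1-e^{-4hD})\ge D\min\{1,hD\}$. Summing over $h$,
$$\mathcal E_j(x)\ge\mathbb E\big[D\,b_j(V)\min\{1,h_j(S)D\}\,\mathbf 1\{S\in I_j(x)\}\big].\tag{8}$$

The parts of $d_j(x)$ from $V>\theta$ and from $V<\theta$ differ by exactly $\mathcal E_j(x)/2$. So $d_j\le2d_j^o+\mathcal E_j/2$, where $d_j^o$ is the part from $V\in O_j$. With (8) and $\eta_j\le1/8$, this gives
$$\eta_jd_j-\tfrac12\mathcal E_j\le2\eta_jd^o_j-\tfrac14\mathcal E_j\le\mathbb E\Big[D\,b_j(V)\mathbf 1\{V\in O_j\}\big(2\eta_j-\tfrac14\min\{1,h_j(S)D\}\big)_+\Big].$$
The positive part vanishes unless $h_j(S)D<8\epsilon t_j^4$. It is therefore at most $C\epsilon t_j^{12}\min\{1,(\epsilon/(h_j(S)D))^2\}$. By (6), $t_j^{12}b_j(V)\le Cm^{-1/2}e^{-2mD^2}$ on $O_j$. Since each value of $h$ occurs at most twice,
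$$\sum_j\min\{1,(\epsilon/(h_j(S)D))^2\}\le C(1+\epsilon/D).$$
The sum over $j$ is thus at most $C\epsilon m^{-1/2}\,\mathbb E[(D+\epsilon)e^{-2mD^2}]$. As $V$ is uniform, this expectation is at most $C(m^{-1}+\epsilon m^{-1/2})$. $\square$

**Lemma 2 (Moments).** We have $\mathbb E\widehat\Psi_j=\Psi_j$. For one finished cell put $Z_j(I)=n^{-1}\sum_{s\in I}|g_j(i(s))|$, and let $e_j=n^{-1}\mathbb E[b_j(V)\mathbf 1\{D\le1/n\}]$. Then
$$Z_j(I)\le Ct_j^2\tau^3\ \text{ a.s.},\qquad \mathbb E Z_j(I_j(x))^2\le Ct_j^2\tau^3\,(d_j(x)+e_j),\qquad \sum_jt_j^4e_j\le C/n^2 .$$

*Proof.* Condition on the cell's law $F$. Its scores are almost surely distinct.

**The mean.** Fix a score $s$ with $F(s)=v$, and split the other scores into groups of sizes $m$ and $\ell-1$. The numbers $A,A'$ below $s$ in the two groups are independent binomials with success probability $v$. By (2),
$$g_j(A+A')=\mathbb E\Big[2\Big(\frac{A'}{\ell-1}-\theta\Big)\mathbf 1\{A=j\}\ \Big|\ A+A'\Big].$$
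Hence $\mathbb E[g_j(i(s))\mid v]=2(v-\theta)b_j(v)$, which proves unbiasedness. Also
$$\mathbb E\big[|g_j(i(s))|\mid v\big]\le2(|v-\theta|+\tau)\,b_j(v).\tag{9}$$

**The total weight.** The function $(m+1)b_j$ is a beta density with mean within $1/m$ of $j/m$ and variance at most $1/m$. The count $i(s)$ is uniform on $\{0,\dots,n-1\}$, so integrating (9) gives
$$Z_j(I)\le\frac1n\sum_i|g_j(i)|\le\frac{Ct_j\tau}m\le Ct_j^2\tau^2\rho_j.\tag{10}$$
Since $\rho_j\le\tau$, this proves the first bound.

**A single weight.** Let $\pi$ be the hypergeometric probability in (2). Its distribution in $j$ has mean $a=mi/(n-1)$ and variance at least $(a/m)(1-a/m)/(2\tau^2)$. It is unimodal with a mode within one of $a$, so $|j-a|\pi\le1$. It is also log-concave, and every atom of a log-concave law on the integers is at most a universal constant over the standard deviation (Bobkov et al., 2022).

Thus $\pi\le C\tau$ if $|a/m-\theta|\le c_0$. Otherwise
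$$c_0\pi\le\big(|j-a|/m+|z_j|/\sqrt m\big)\pi\le t_j\tau .$$
Finally,
$$\frac{i-j}{\ell-1}-\theta=\frac{z_j}{\sqrt m}+\Big(\frac1m+\frac1{\ell-1}\Big)(a-j).$$
Together these give
$$|g_j(i)|\le Ct_j^2\tau^2.\tag{11}$$

**The second moment.** Let $U\subseteq[0,1]$ be the image of $I$ under $F$, an interval of length $u$. By symmetry among the scores,
$$\mathbb E[Z_j(I)^2\mid F]=\int_U\mathbb E\big[|g_j(i(s))|\,Z_j(I)\mid F(s)=v\big]\,dv .$$
For $|v-\theta|>\rho_j$, (9) and (10) bound the integrand by $Ct_j^2\tau^3|v-\theta|b_j(v)$.

For $|v-\theta|\le\rho_j$, condition also on $i(s)$. The other scores' values under $F$ are then uniform on $(0,v)$ or on $(v,1)$, so the expected number of scores in $I$ is at most $1+Cnu$. Put $u'=\min\{u,\rho_j\}$. By (10) and (11), the conditional mean of $Z_j(I)$ is at most $Ct_j^2\tau^2(u'+1/n)$. By (9) the integrand is at most $Ct_j^2\tau^3(u'+1/n)b_j(v)$.

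We next check that
$$u'\int_Ub_j(v)\,dv\le C\int_U|v-\theta|\,b_j(v)\,dv .$$
This is clear for the part of $U$ with $|v-\theta|\ge u'/4$. The remaining part contributes at most $Cu'^2b_j(\theta)$ to the left side, by (5). If it is nonempty, $U$ contains an interval of length $3u'/4$ within distance $u'$ of $\theta$. A subset of measure at least $u'/4$ of that interval has $|v-\theta|\ge u'/4$. By (5), the integral on the right is then at least $cu'^2b_j(\theta)$.

Now use $1/n\le|v-\theta|+n^{-1}\mathbf 1\{|v-\theta|\le1/n\}$ and average over $F$ to get the second bound. The third holds because binomial fourth moments give $\sum_jt_j^4b_j(v)\le C$ for $|v-\theta|\le1/n$. $\square$

**Lemma 3 (Monotone processes).** Let $Y_1,\dots,Y_K$ be independent nondecreasing processes on an interval, all right-continuous or all left-continuous, with values in $[0,B]$. Let $\bar Y$ be their average and $\nu(x)=K^{-1}\sum_k\mathbb EY_k(x)^2$. For $0<\lambda\le1/B$,
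$$\mathbb E\sup_x\big(|\bar Y(x)-\mathbb E\bar Y(x)|-\lambda\nu(x)\big)_+\le\frac C{\lambda K}.$$

*Proof.* Fix $a\ge B^2/K$. Let $T_a$ and $y_k$ be the suprema of $|\bar Y-\mathbb E\bar Y|$ and of $Y_k$ over $\{\nu\le a\}$, taken as zero if that set is empty. Monotone convergence gives $\sum_k\mathbb Ey_k^2\le Ka$. By independence, $\mathbb E\|y\|_2^4\le(Ka)^2+B^2Ka\le2(Ka)^2$.

The vectors $(Y_k(x))_k$ with $\nu(x)\le a$ are totally ordered coordinatewise and lie between $0$ and $y$. The squared lengths of successive increments therefore sum to at most $\|y\|_2^2$. So a $\delta$-separated subset has at most $1+\|y\|_2^2/\delta^2$ elements.

Dudley's entropy bound now shows that the supremum of the Rademacher process on these vectors has conditional $L^4$ norm at most $C\|y\|_2$. Symmetrization gives $\mathbb ET_a^4\le Ca^2/K^2$. For both tools see van der Vaart and Wellner (1996, Sections 2.2 and 2.3).

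Take $a_i=2^i/(\lambda^2K)$ for $i\ge0$. Splitting according to $a_i<\nu(x)\le a_{i+1}$, the supremum in the lemma is at most
$$T_{a_0}+\sum_{i\ge0}\frac{T_{a_{i+1}}^4}{(\lambda a_i)^3}.$$
Its mean is at most $C(\lambda K)^{-1}(1+\sum_i2^{-i})$. $\square$

**The fixed anchors.** For $j\notin\mathcal J$, dropping the part of $\mathcal E_j(\hat r_j)$ with negative sign and using (6) gives
$$\mathcal E_j(\hat r_j)\le2\,\mathbb E\big[D\,b_j(V)\mathbf 1\{V\in O_j\}\big]\le Cm^{-3/2}e^{-z_j^2}.$$
These indices have $z_j^2\ge\log K_m$, so
$$\sum_{j\notin\mathcal J}\mathcal E_j(\hat r_j)\le\frac C{m\max\{K_m,1\}}.\tag{12}$$
This proves (4) when $K_m\le1$. Assume from now on that $K_m>1$.

**The learned anchors.** Let $\Gamma_j(x)=(\widehat\Psi_j-\Psi_j)(x)-(\widehat\Psi_j-\Psi_j)(r_j^*)$. On each side of $r_j^*$, the positive and negative parts of $g_j$ give two monotone processes per cell, whose sum is $Z_j(I_j(x))$. For any $\eta_j\in(0,1]$, apply Lemma 3 to these four families with $\lambda=\eta_j/(Ct_j^2\tau^3)$, where $C$ is the constant of Lemma 2. We obtain random variables $\Xi_j\ge0$ such that, for all $x$,
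$$|\Gamma_j(x)|\le\eta_j(d_j(x)+e_j)+\Xi_j,\qquad \mathbb E\,\Xi_j\le\frac{Ct_j^2}{\eta_j\,m^{3/2}K_m}.\tag{13}$$

Rounding each $r_j^*$ down to a finished score or to $-\infty$ preserves both the ordering and $\widehat\Psi_j(r_j^*)$. Step 3 therefore gives
$$\mathcal E:=\sum_{j\in\mathcal J}\mathcal E_j(\hat r_j)\le\sum_{j\in\mathcal J}|\Gamma_j(\hat r_j)|.\tag{14}$$
Take $\eta_j$ as in Lemma 1, and apply that lemma with $x_j=\hat r_j$ on $\mathcal J$ and $x_j=r_j^*$ elsewhere. We have
$$\sum_j\eta_je_j\le\frac{C\epsilon}{n^2},\qquad\sum_jt_j^{-2}\le C\sqrt m,\qquad\sum_{j\in\mathcal J}t_j^2\le C\sqrt m\,\log^{3/2}(eK_m).$$
Inserting (13) into (14) and moving $\mathcal E/2$ to the left,
$$\mathbb E\,\mathcal E\le\frac Cm\Big(\epsilon^2+\frac\epsilon{\sqrt m}+\frac1{\epsilon K_m}+\frac{\log^{3/2}(eK_m)}{K_m}\Big).$$
Choose $\epsilon=\min\{K_m^{-1/3},\,m^{1/4}K_m^{-1/2}\}$ and add (12). $\square$

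### A.3 Proof of Theorem 2

**The construction.** Draw $\xi$ uniformly from $[0,1]$ and a bit $y$ with $\mathbb P(y=1\mid\xi)=p(\xi)$, where $p$ is nondecreasing. Fix a small $\delta>0$.

- If $y=0$, the law spreads mass $\theta$ uniformly on $[\xi,\xi+\delta]$ and the rest uniformly on $[3,4]$.
- If $y=1$, it spreads mass $\theta$ uniformly on $[-2,-1]$ and the rest uniformly on $[\xi,\xi+\delta]$.

The pairs $(\xi_k,y_k)$ of the finished cells are sufficient for $p$.

Let $P_j^+$ and $P_j^-$ be the integrals of $2|v-\theta|L_j(v)$ over $v>\theta$ and over $v<\theta$. Put
$$a_j=b_j(\theta)(P_j^++P_j^-),\qquad p_j=\frac{P_j^-}{P_j^++P_j^-}.$$
On $[-1,3]$, the function $\Psi_j(x)$ equals a constant plus $a_j\int_0^1(p(\xi)-p_j)\mathbf 1\{\xi\le x\}\,d\xi+O(\delta)$. It is nonincreasing to the left of that range and nondecreasing to the right. Since $\{p<p_j\}$ is an initial interval, every $x$ satisfies
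$$\mathcal E_j(x)\ge a_j\int_0^1|p(\xi)-p_j|\,\big|\mathbf 1\{\xi\le x\}-\mathbf 1\{p(\xi)<p_j\}\big|\,d\xi-O(\delta).\tag{15}$$
We take $\delta$ small enough that the last term, summed over $j$, is negligible below.

**The levels.** For $m\ge m_0(\alpha)$, at least $\sqrt m$ consecutive indices have $|z_j|\le1$. Call them central. For these,
$$\log L_j(v)=m\,\mathrm{kl}(j/m,\theta)-m\,\mathrm{kl}(j/m,v)\le C-m(v-\theta)^2 .$$
With (5), this gives $P_j^\pm\asymp1/m$. Because $\int b_j=1/(m+1)$, it also gives $b_j(\theta)\asymp m^{-1/2}$. Hence $a_j\asymp m^{-3/2}$ and $c\le p_j\le1-c$.

The difference $L_{j+1}-L_j$ equals both $L_{j+1}(v-\theta)/(v(1-\theta))$ and $L_j(v-\theta)/(\theta(1-v))$. Use the first form for $v>\theta$ and the second for $v<\theta$. For adjacent central indices this gives $P_{j+1}^+-P_j^+\asymp P_j^--P_{j+1}^-\asymp m^{-3/2}$. So $p_j-p_{j+1}\asymp m^{-1/2}$.

**The hypercube.** Let $M=\lfloor\min\{\sqrt m,K^{1/3}\}\rfloor$. Choose $M$ central indices spaced $\lfloor\sqrt m/M\rfloor$ apart. Their levels $\bar p_1<\dots<\bar p_M$ are at least $c/M$ apart. Put $\epsilon=c_1\sqrt{M/K}\le c_1/M$, with $c_1$ small.

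For $\omega\in\{\pm1\}^M$, let $p=\bar p_i+\omega_i\epsilon$ on the $i$th of $M$ equal subintervals of $[0,1]$. This $p$ is nondecreasing and bounded away from $0$ and $1$. Flipping one sign changes the law of the history by divergence at most $CK\epsilon^2/M\le1/2$, and so by total variation at most $1/2$.

At least $\max\{1,c\epsilon\sqrt m\}$ central indices have $|p_j-\bar p_i|\le\epsilon/2$, and these sets of indices are disjoint over $i$. Take such a $j$ and any statistic $\hat x$ of the history. Let $\phi$ be the fraction of the $i$th subinterval that lies below $\hat x$. That subinterval contributes to (15) at least $a_j\epsilon\phi/(2M)$ if $\omega_i=1$, and at least $a_j\epsilon(1-\phi)/(2M)$ if $\omega_i=-1$. Averaged over uniform $\omega$, the contribution is at least $a_j\epsilon/(8M)$.

By (7), the average regret of any pooling method is therefore at least
$$c\,m^{-3/2}\epsilon\max\{1,\epsilon\sqrt m\}.$$
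This is at least $cm^{-1}K^{-2/3}$ if $K\le m^{3/2}$, and at least $cm^{-5/4}K^{-1/2}$ otherwise. In each case it is the larger of the theorem's two terms.

For $m<m_0$, the same argument with $M=1$ and the single index $j=0$ gives $cK^{-1/2}$, which suffices. $\square$

### A.4 Proof of Theorem 3

Define $\Psi_j$, $r^*$, $\mathcal E_j$ and $d_j$ from $G_K$. Let $\beta_k\in\{0,1\}$ be the coins, and let $\hat r$ be fitted on the fold $\{\beta_k=1\}$. Rescaling the criterion does not move its minimizer, so we may give cell $k$ the factor $2\beta_k$ in (2). Then $\mathbb E\widehat\Psi_j=\Psi_j$.

Lemma 2 was proved conditionally on the law, so its second moment bound holds on average over $k$. Lemma 3 needs only independence. Thus (13), (14) and the bound on $\mathbb E\,\mathcal E$ all hold.

Let $R_k(r)$ be the squared gap of $q_r$ under $F_k$, and put $R'(r)=(2/K)\sum_k(1-\beta_k)R_k(r)$. By symmetry between the folds, the left side of the theorem equals $\mathbb ER'(\hat r)$.

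Let $r^\circ$ equal $r^*$ on $\mathcal J$ and $\hat r$ elsewhere. It is deterministic, so $\mathbb ER'(r^\circ)$ exceeds $R^*(G_K)$ by at most the bound (12). With $\bar\Gamma_j(x)=\mathbb E[\Gamma_j(x)\mid\beta]$, formula (3) gives
$$R'(\hat r)-R'(r^\circ)=\mathcal E-\sum_{j\in\mathcal J}\bar\Gamma_j(\hat r_j).$$
The function $\bar\Gamma_j$ satisfies (13) with $\mathbb E[\Xi_j\mid\beta]$ in place of $\Xi_j$. Lemma 1 then bounds the mean of the right side as in Section A.2. This proves the first claim.

For the stated $m$ we have $m\ge n/2$, $1/m\le(1+C\gamma)/n$ and $K_m\ge cK^{1/2}$. The remainder is at most $Cn^{-1}(K^{-1/3}+(nK)^{-1/4})$, and $(nK)^{-1/4}\le\gamma$. Finally $R^*(G_K)\le\sigma^2/m+C/m^2$ for all laws, and $R^*(G_K)=0$ when they share a quantile. $\square$

### A.5 Proof of Proposition 2

Take two normal laws of equal variance whose means differ by $m^{-1/2}$ standard deviations. Every threshold has a gap of at least $c/\sqrt m$ under one of them. If the two laws of the data have divergence at most one, Le Cam's two-point bound gives an average squared gap of at least $c/m$.

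**Part (a).** For each of $2K$ disjoint open intervals, pick one of the two laws by a fair coin and carry it into the interval by a fixed increasing bijection. Let $G$ be uniform on the resulting laws. A rule told $G$ identifies the current law from one score and outputs its quantile. With probability at least $1/2$, no finished cell uses the current interval. The divergence between the two values of that interval's coin is then $1/2$, and the two-point bound applies.

**Part (b).** Take fair bits $\omega_k$ and a small $\delta>0$. Let $F_k$ be normal with $\theta$-quantile $\sum_{i\le K}\omega_i\delta^i$ and standard deviation $\sqrt m\,\delta^k$. Flipping $\omega_k$ changes the law of the data seen up to the $m$th score of cell $k$ by divergence at most $1/2+n\sum_{i\ge1}\delta^{2i}\le1$. The two-point bound thus holds in every cell on average over $\omega$. So the average over cells is at least $c/m$ for some $\omega$. $\square$

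### A.6 Proof of Proposition 3

**Part (a).** Since $\theta^2=\sum_j\mathbb E[2D\,b_j(V)\mathbf 1\{V<\theta\}]$, formula (3) reads
$$R^*(G)=2\sum_j\mathbb E\Big[D\,b_j(V)\big(\mathbf 1\{V<\theta,\ S>r_j^*\}+\mathbf 1\{V>\theta,\ S\le r_j^*\}\big)\Big].$$
The $j$th expectation bounds the part of $d_j(x)$ from $V<\theta$ when $x>r_j^*$, and the part from $V>\theta$ when $x<r_j^*$. The other part is larger by $\mathcal E_j(x)/2$. Hence $\sum_{j\in\mathcal J}d_j(\hat r_j)\le R^*(G)+\mathcal E/2$.

Use (13) and (14) with a constant $\eta_j=\eta\le1$ to get
$$\mathbb E\,\mathcal E\le C\eta\,(R^*(G)+n^{-2})+C\Lambda/\eta .$$
Optimize over $\eta$ and add (12).

**Part (b).** If a real $x$ lies below $\hat q$, then $\hat r_{N(x)}\ne-\infty$, so $N(x)\le m\theta+\sqrt{m\log K}$. If $x\ge\hat q$, then $\hat r_{N(x)}\neq+\infty$, so $N(x)\ge m\theta-\sqrt{m\log K}$. Let $x$ tend to $\hat q$ from each side and use the continuity of $F$. If $\hat q$ is infinite, the bound from the missing side is trivial. $\square$

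### A.7 Proof of Theorem 4

**The upper bound.** By Theorem 1 it suffices to bound $R^*(G_m)$. Let $\varphi(w)=\mathbb E[\mu\mid W=w]$. Its derivative is the posterior variance. This lies in $(0,1]$ by the Brascamp–Lieb inequality, since the posterior is a log-concave function times a normal density of variance one. So $\zeta(w)=w-\varphi(w)$ is nondecreasing.

Let $\zeta_A$ be $\zeta$ clipped to $[-A,A]$. Then $\varphi_A(w)=w-\zeta_A(w)$ is an increasing bijection of $\mathbb R$. With $x_t=t\sigma/(f\sqrt m)$, take unit weights and
$$H(x_t)=\sigma\sqrt m\,\zeta_A(\varphi_A^{-1}(t))-m\theta ,$$
which is continuous and nondecreasing.

Given $\mu$, the variable $(N(x_t)-m\theta)/(\sigma\sqrt m)$ converges in law to $t-W$. Since $t+\zeta_A(\varphi_A^{-1}(t))=\varphi_A^{-1}(t)$, we get
$$\mathbb P(q_{w,H}\le x_t\mid\mu)\to\mathbb P(\varphi_A(W)\le t\mid\mu).$$
Thus $\sqrt m\,(F(q_{w,H})-\theta)/\sigma$ converges in law to $\varphi_A(W)-\mu$.

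The argument for Proposition 3(b) bounds its absolute value by $A+\sqrt m\sup_x|N(x)/m-F(x)|/\sigma$. Its square is therefore uniformly integrable, by the Dvoretzky–Kiefer–Wolfowitz inequality. So $\limsup mR^*(G_m)/\sigma^2\le\mathbb E(\varphi_A(W)-\mu)^2$. Let $A\to\infty$, using $\zeta(W)=\mathbb E[Z\mid W]\in L^2$.

**The lower bound.** Let $F_0$ have density $\sigma^2e^{(1-\theta)x}$ for $x<0$ and $\sigma^2e^{-\theta x}$ for $x\ge0$. Then $F_0(0)=\theta$ and $f=\sigma^2$. The location family is differentiable in quadratic mean with Fisher information $\sigma^2$, so the limit experiment in $\mu$ observes $W\sim N(\mu,1)$. The history is independent of the current cell and acts only as randomization.

For any method put $\hat t=\hat qf\sqrt m/\sigma$. By Prokhorov's theorem and Le Cam's third lemma, every subsequence has a further one along which $\hat t$ converges in law on $[-\infty,\infty]$ under every $\mu$. These limits are the laws of one randomized function of $W$ (van der Vaart, 1998, Theorem 7.10).

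For each fixed $A$, uniformly in $\hat t$ and $\mu$,
$$\frac m{\sigma^2}(F(\hat q)-\theta)^2\ge(1-o(1))\min\{(\hat t-\mu)^2,A\}.$$
Apply Fatou's lemma over $\mu$ and let $A\to\infty$. The limit inferior of $mR/\sigma^2$ is at least the mean squared error of a randomized function of $W$, and so at least $\mathbb E(\mu-\mathbb E[\mu\mid W])^2$. $\square$
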